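# Simplex structure of minimizing martingale transport plans with purely unrectifiable targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu,\nu$ be probability measures in convex order on $\mathbb R^d$, with $\mu$ absolutely continuous. Ghoussoub, Kim and Lim conjectured that the martingale plan minimizing $\mathbb E|X-Y|$ is unique and splits almost every point among the vertices of a simplex. They proved this when $\nu$ is countably supported, and De March disproved it for a target with a density. We ask how large the target can be. We prove the conjecture, in every dimension and for all costs $|x-y|^p$ with $0<p<2$, whenever $\nu$ is concentrated on a purely unrectifiable set. Such sets can have Hausdorff dimension $d$. If $\nu$ is concentrated on a set of zero length, the simplices are $d$-dimensional, and this threshold is sharp. No dual attainment or irreducibility is assumed. For the maximization problem, pure unrectifiability is not enough.

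## 1. Introduction

Let $\mu\le_C\nu$ be probability measures in convex order on $\mathbb R^d$. We write $MT(\mu,\nu)$ for the set of couplings $\pi=\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ such that $\pi_x$ has barycenter $x$ for $\mu$-a.e. $x$. Fix $0<p<2$, assume that the marginals have finite moments of order $\max(1,p)$, and consider the problem

$$\text{Minimize}\quad \int c\,d\pi\quad\text{over }\pi\in MT(\mu,\nu),\qquad c(x,y)=\tfrac1p|x-y|^p. \tag{1.1}$$

Take first $p=1$, $\mu\ll\mathcal L^d$ and $\mu\wedge\nu=0$. On the line, the minimizer is unique and splits each point in two, by Beiglböck–Juillet [BJ] and Hobson–Klimmek [HK]. Lim [L] obtained the same picture for radial marginals in $\mathbb R^d$. For general marginals, Ghoussoub, Kim and Lim proposed the following.

**Simplex conjecture** ([GKL, Conjecture 2]). *The minimizer is unique, and for $\mu$-a.e. $x$ the set $\operatorname{supp}\pi_x$ is the vertex set of a simplex, of some dimension $k(x)\le d$.*

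Their evidence was the case of a discrete target.

**Theorem 1.1** (Ghoussoub–Kim–Lim [GKL]). *If $\mu\ll\mathcal L^d$ and $\nu$ is concentrated on a countable set, then the optimal plan is unique, and for $\mu$-a.e. $x$ the set $\operatorname{supp}\pi_x$ is the vertex set of a $d$-dimensional simplex.*

De March [DM1] then showed that the conjecture fails for some marginals with densities. As far as we know, the targets between these two extremes have not been considered. They are the subject of this paper.

**Question.** *Is countability what produces simplices and uniqueness? How large can the target be?*

The proof of Theorem 1.1 fixes $d+2$ atoms of $\nu$ and shows that only a null set of points is sent to all of them. A diffuse target has uncountably many such configurations, so this argument gives nothing. We show that what matters is whether the destinations of a point can slide along curves inside the target.

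There are two difficulties. The dual problem need not be attained, and the convex paving of [GKL] may contain Nikodym sets. We therefore work on the coarser irreducible components of De March–Touzi [DMT] (see also Obłój–Siorpaes [OS]). More seriously, $\operatorname{supp}\pi_x$ might have lower dimension than its component, or contain pieces of spheres centered at $x$. The destinations would then have no evident regularity in $x$. We isolate a subspace that does vary in a Lipschitz way, and use a second order inequality, specific to minimization, to show that it is the whole space.

Several ingredients come from earlier work. The first order equation (3.5), and the fact that its solution set consists of points and spheres, are in [GKL] and [DM1]. In [DM1] they are derived under an absolute continuity assumption on the components. Duality on components is studied in [GKL] and [DM2]. The piecewise homotheties of Section 4 adapt the cone approximation of Caravenna–Daneri [CD]. The estimate in Section 5 is modelled on the bounds for curvature measures by Hausdorff measures in [CH].

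Section 2 contains the statements and two examples. Section 3 proves the simplex property in the presence of dual functions. Section 4 removes that assumption, and Section 5 treats targets of zero length.

## 2. Main results

**Definition 2.1.** A Borel set $S\subset\mathbb R^d$ is *purely unrectifiable* if $\mathcal H^1(S\cap g(\mathbb R))=0$ for every Lipschitz map $g:\mathbb R\to\mathbb R^d$.

Sets of zero length are purely unrectifiable. So is every product $C_1\times\dots\times C_d$ of Lebesgue null subsets of $\mathbb R$, because all coordinates of $g$ have zero derivative a.e. on its preimage. Such a product can have Hausdorff dimension $d$. By Fubini's theorem, a purely unrectifiable set is $\mathcal L^d$-null.

We use the following result of De March–Touzi [DMT, Theorem 2.1]. There are a plan $\hat\pi\in MT(\mu,\nu)$ and a measurable partition of $\mathbb R^d$ into relatively open convex sets $I(x)\ni x$, the *irreducible components*, such that every $\pi\in MT(\mu,\nu)$ satisfies

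$$\operatorname{supp}\pi_x\subset\overline{I(x)}=\overline{\operatorname{conv}}(\operatorname{supp}\hat\pi_x)\qquad\text{for $\mu$-a.e. }x. \tag{2.1}$$

We denote by $V(x)$ the affine hull of $I(x)$.

**Theorem 2.2 (Purely unrectifiable targets).** *Assume that $\mu\ll\mathcal L^d$ and that $\nu$ is concentrated on a purely unrectifiable set. Then (1.1) has a unique minimizer $\pi$. For $\mu$-a.e. $x$, the set $\operatorname{supp}\pi_x$ consists of exactly $\dim I(x)+1$ affinely independent points, which lie at distinct distances from $x$.*

In particular, the simplex conjecture holds as soon as each of the $d$ coordinate marginals of $\nu$ is singular, whatever the dependence between them.

**Theorem 2.3 (Targets of zero length).** *Assume that $\mu\ll\mathcal L^d$ and that $\nu$ is concentrated on a set $S$ with $\mathcal H^1(S)=0$. Then $\dim I(x)=d$ for $\mu$-a.e. $x$. Hence the conclusion of Theorem 1.1 holds for (1.1).*

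**Corollary 2.4 (The conjecture is generically true).** *Let $p\le1$ and $\mu\ll\mathcal L^d$. In the complete metric space $\{\nu:\mu\le_C\nu\}$ with the distance $W_1$, the conclusion of Theorem 1.1 holds for (1.1) on a dense $G_\delta$ set.*

*Proof.* Let $G_n$ be the set of $\nu$ that give mass greater than $1-2^{-n}$ to some union of open balls whose radii sum to less than $2^{-n}$. This set is open and contains every countably supported $\nu$. Those are dense, by unbiased random rounding to a fine lattice. By the Borel–Cantelli lemma, each $\nu\in\bigcap_nG_n$ is concentrated on a set of zero length. ∎

The next two examples show the limits of these statements. In both, $d\ge2$.

**Example 2.5 (Finite length is not enough in Theorem 2.3).** Let $\mu$ be uniform on a simplex with vertices $a_0,\dots,a_d$. Each interior point $x$ lies in $\operatorname{conv}\{y,a_2,\dots,a_d\}$ for a unique $y\in[a_0,a_1]$. Split $x$ among these $d$ points, and let $\nu$ be the resulting law. It is carried by one segment and $d-1$ atoms.

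Let $t_0,t_1$ be the barycentric coordinates attached to $a_0,a_1$. The convex function $(t_0^2+t_1^2)^{1/2}$ has the same integral under $\mu$ and $\nu$. By the equality case of Jensen's inequality, every martingale plan keeps $(t_0,t_1)$ on its initial ray. So the plan just described is the only one, and its fibers have $d$ points.

**Example 2.6 (Theorem 2.2 fails for maximization).** Let $C\subset\mathbb R$ be a Lebesgue null dense $G_\delta$ set, and let $S=C^d$. By Baire's theorem, $S$ is dense in every sphere. By measurable selection, we may split each $x$ with positive weights among $2d$ points of $S$ that lie at distance $1$ from $x$, close to the points $x\pm e_i$, keeping the barycenter $x$. Start from any compactly supported $\mu\ll\mathcal L^d$.

As in the unit step example of [GKL], this plan is a maximizer. Indeed, all plans with the same marginals have $\int|x-y|^2d\pi=1$, and so $\int|x-y|^pd\pi\le1$. Its fibers have $2d>d+1$ points.

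We do not know whether the simplex conjecture can fail for some other singular target, nor whether Theorem 2.3 has a counterpart for maximizers.

## 3. Simplex structure of a $c$-contact layer

**Proposition 3.1.** *Let $S\subset\mathbb R^d$ be purely unrectifiable and let $X\subset\mathbb R^d$ be any set. Suppose that to each $x\in X$ are attached an affine function $L_x$ and a set $\Gamma_x\subset S\setminus\{x\}$, with $x$ in the relative interior of $\operatorname{conv}\Gamma_x$. Suppose that*

$$c(x,y)+L_x(y)\le c(x',y)+L_{x'}(y)\qquad\text{for all }x,x'\in X,\ y\in\Gamma_x. \tag{3.1}$$

*Then for $\mathcal L^d$-a.e. $x\in X$, the set $\Gamma_x$ consists of $d+1$ affinely independent points at distinct distances from $x$.*

No measurability is assumed. We call a map on $X$ *countably Lipschitz* if, up to a null set, $X$ is a countable union of sets, called *pieces*, on each of which the map is Lipschitz. Such a map has a derivative a.e. The facts we need about these maps are in Lemma A.1. During the proof we discard null sets and subdivide pieces countably, finitely many times.

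*Proof.* Every finite subset of $\Gamma_x$ is contained in the support of a finitely supported probability measure on $\Gamma_x$ with barycenter $x$. It is therefore enough to choose, for each $x$, distinct points $y_0,\dots,y_m\in\Gamma_x$ and weights $w_j>0$ with $\sum w_j=1$ and $\sum w_jy_j=x$, and to prove the conclusion for these points. Set

$$z_j=y_j-x,\qquad \lambda_j=|z_j|^{p-2},\qquad b=\sum_jw_j\lambda_jz_j,\qquad \gamma=\nabla L_x,\qquad \Pi(x)=\operatorname{span}\{z_j\}.$$

A *group* is a maximal set $J$ of indices on which $\lambda_j$ takes a single value $\lambda_J$. We put $w_J=\sum_{j\in J}w_j$.

We work on a piece where $m$ and the groups are fixed and where, for some $M$:

- $1/M\le|z_j|\le M$ and $w_j\ge1/M$;
- the piece has diameter at most $1/(2M)$;
- each $v\in\Pi(x)$ is a combination of the $z_j$ with coefficients bounded by $M|v|$.

For $x,x'$ in the piece, write $h=x'-x$, $\Lambda=L_{x'}-L_x$ and $\Delta f=f(x')-f(x)$. The constants in $O(\cdot)$ depend only on the piece.

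**Step 1: $\gamma$ and $b$ are countably Lipschitz.** By (3.1) and Taylor's formula,

$$\Lambda(y_j)\ge\lambda_jz_j\cdot h-O(|h|^2). \tag{3.2}$$

Averaging gives $\Lambda(x)\ge b(x)\cdot h-O(|h|^2)$. Exchanging $x$ and $x'$ gives $\Lambda(x')\le b(x')\cdot h+O(|h|^2)$. Since $\Lambda(x')-\Lambda(x)=\Delta\gamma\cdot h$, we get $\Delta(b-\gamma)\cdot h\ge-O(|h|^2)$. By Lemma A.1(2), we may assume that $b-\gamma$ is Lipschitz on the piece.

The same two inequalities now give $\Lambda(x)=b(x)\cdot h+O(|h|^2)$. As the weights are bounded below, each inequality (3.2) is an equality up to $O(|h|^2)$. Subtracting, we obtain

$$\Delta\gamma\cdot z_j=(\lambda_jz_j-b)\cdot h+O(|h|^2). \tag{3.3}$$

Let $a=\sum_jw_j\lambda_j(\lambda_jz_j-b)$. Then (3.3) gives $\Delta\gamma\cdot b(x)=a(x)\cdot h+O(|h|^2)$, and the same holds with $b(x')$ and $a(x')$. Since $\Delta\gamma=\Delta b+O(|h|)$, it follows that

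$$\Delta a\cdot h=\Delta\gamma\cdot\Delta b+O(|h|^2)\ge\tfrac12|\Delta b|^2-O(|h|^2). \tag{3.4}$$

By Lemma A.1(2), we may assume that $a$ is Lipschitz. Then (3.4) shows that $b$ is Lipschitz, and hence so is $\gamma$.

Let $A=(D\gamma)^T$. From (3.3) and Lemma A.1(1), we have a.e.

$$(\lambda_j-A)z_j=b\qquad\text{for all }j. \tag{3.5}$$

Thus $\Pi(x)$ contains $b(x)$ and is invariant under $A(x)$, and (3.3) becomes

$$\Delta\gamma\cdot v=A(x)v\cdot h+O(|v||h|^2)\qquad\text{for }v\in\Pi(x). \tag{3.6}$$

**Step 2: a subspace with Lipschitz dependence on $x$.** Let $b_i=A^ib\in\Pi(x)$. Suppose that $b_i$ is Lipschitz on a piece. Apply (3.6) at $x$ to $b_i(x)$ and at $x'$ to $b_i(x')$, and subtract:

$$\Delta b_{i+1}\cdot h=\Delta\gamma\cdot\Delta b_i+O(|h|^2)=O(|h|^2).$$

By Lemma A.1(2) and induction, $b_0,\dots,b_d$ are countably Lipschitz. Let

$$U(x)=\operatorname{span}\{b_i(x):i\ge0\}\subset\Pi(x).$$

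This is the smallest $A$-invariant subspace containing $b$. We may assume that it has constant dimension $n$ on the piece, so that $b_0,\dots,b_{n-1}$ is a basis. When $\sigma$ is not an eigenvalue of $A|_U$, set

$$\zeta(\sigma,x)=(\sigma-A|_U)^{-1}b=\sum_{i<n}\rho_i(\sigma,x)\,b_i(x). \tag{3.7}$$

The $\rho_i$ are rational functions of $\sigma$ and of $b_0(x),\dots,b_n(x)$. So at a.e. $x$, the derivative $D_x\zeta(\sigma,x)$ exists for all such $\sigma$ at once. If $n=0$, then $\zeta=0$.

By (3.5), the class of $z_j$ in $\mathbb R^d/U$ lies in the $\lambda_j$-eigenspace of the map induced by $A$. Distinct eigenspaces are independent, and $\sum w_jz_j=0$. Hence the mean $\bar z_J=w_J^{-1}\sum_{j\in J}w_jz_j$ of each group belongs to $U$.

We have $(\lambda_J-A)\bar z_J=b$. So $(\lambda_J-A)U$ is an invariant subspace containing $b$, and it must equal $U$. Therefore $\lambda_J$ is not an eigenvalue of $A|_U$, and

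$$\bar z_J=\zeta(\lambda_J,x). \tag{3.8}$$

If $z_j\in U$ for some $j\in J$, then $z_j=\bar z_J$ by (3.5). All points of the group have the same norm, so this forces $J=\{j\}$. There are thus two kinds of groups:

- *single* groups $J=\{j\}$, with $z_j=\zeta(\lambda_j,x)\in U$;
- *multiple* groups, none of whose vectors $z_j$ lies in $U$.

**Step 3: single points do not move.** For a single group, $\lambda_j$ is a zero of

$$\Theta(\sigma)=|\zeta(\sigma,x)|^2-\sigma^{2/(p-2)}.$$

This zero has finite order. Otherwise $\Theta\equiv0$ by analytic continuation. We have $\sigma|\zeta(\sigma,x)|\to|b|$ as $\sigma\to\infty$, and $b\ne0$ because $z_j\neq0$. So $\Theta\equiv0$ would force $p=1$ and $|b|=1$. But when $p=1$, the vector $b$ is an average of unit vectors that are not all equal, so $|b|<1$.

Hence $\lambda_j$ is a simple zero of some derivative $\partial_\sigma^l\Theta$, $l\ge0$. By the implicit function theorem, $\lambda_j$ is given by one of countably many smooth functions of $b_0,\dots,b_n$. So $\lambda_j$ and $y_j=x+\zeta(\lambda_j,x)$ are countably Lipschitz. Since $y_j\in S$, Lemma A.1(3) gives

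$$Dy_j=0\quad\text{a.e., for every single group }\{j\}. \tag{3.9}$$

**Step 4: a second order inequality.** We claim that at a.e. $x$, for every group $J$, there is $\kappa>0$ such that

$$\big((\lambda_J-A^T)v\big)\cdot\big(v+D_x\zeta(\lambda_J,x)v\big)\ \ge\ \kappa\sum_{j\in J}w_j(z_j\cdot v)^2\qquad\text{for all }v\in\mathbb R^d. \tag{3.10}$$

The derivative is taken with $\sigma=\lambda_J(x)$ frozen. We do not know any regularity of $\lambda_J$ for a multiple group, and the proof avoids using any. Define

$$f(x,x';\sigma)=\Lambda\big(x+\zeta(\sigma,x)\big)-\sigma\,\zeta(\sigma,x)\cdot h+\tfrac\sigma2|h|^2 .$$

A direct computation gives

$$f(x,x';\sigma)+f(x',x;\sigma)=(\sigma h-\Delta\gamma)\cdot\big(h+\zeta(\sigma,x')-\zeta(\sigma,x)\big). \tag{3.11}$$

The function $s\mapsto s^{p/2}/p$ is concave, and its derivative at $|z_j|^2$ is $\lambda_j/2$. Therefore

$$q_j:=c(x,y_j)+\tfrac{\lambda_j}2\big(|h|^2-2z_j\cdot h\big)-c(x',y_j)\ge0,$$

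and $q_j=\frac{2-p}2|z_j|^{p-4}(z_j\cdot h)^2+O(|h|^3)$. Averaging (3.1) over $J$ and using (3.8), we find

$$f(x,x';\lambda_J(x))\ge w_J^{-1}\sum_{j\in J}w_jq_j,\qquad\text{and likewise}\qquad f(x',x;\lambda_J(x'))\ge0. \tag{3.12}$$

Next let $e=\zeta(\sigma,x')-\zeta(\sigma',x')\in\Pi(x')$. Then $\sigma\zeta(\sigma,x')-\sigma'\zeta(\sigma',x')=A(x')e$. So (3.6), applied at $x'$, gives

$$f(x',x;\sigma)-f(x',x;\sigma')=O\big((|e|+|\sigma-\sigma'|)\,|h|^2\big).$$

Suppose that $|\lambda_J(x')-\lambda_J(x)|\le\varepsilon$, with $\varepsilon$ and $|h|$ small. Taking $\sigma=\lambda_J(x)$ and $\sigma'=\lambda_J(x')$, we conclude that

$$f(x',x;\lambda_J(x))\ge-C_x\,\varepsilon|h|^2. \tag{3.13}$$

For each $\varepsilon=1/l$, subdivide the piece so that $\lambda_J$ oscillates by at most $\varepsilon$ on each part. By Lemma A.1(1), for a.e. $x$ and all $l$ and $v$, we can take $h=sv+o(s)$, $s\to0$, with $x'$ in the part containing $x$. Insert (3.12) and (3.13) in (3.11), divide by $s^2$, and let $s\to0$ and then $l\to\infty$. This proves (3.10).

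**Step 5: $U=\mathbb R^d$ almost everywhere.** Suppose that $N=U(x)^\perp\ne\{0\}$, at a point where all of the above holds. The space $N$ is invariant under $A^T$. For $v\in N$, set

$$\omega_J(v)=v\cdot\big(v+D_x\zeta(\lambda_J,x)v\big).$$

Freeze $w_J$ and $\lambda_J$ at their values at $x$. The map $x'\mapsto\sum_Jw_J\zeta(\lambda_J,x')$ vanishes at $x$ by (3.8). In the representation (3.7), all its coefficients then vanish at $x$, so its derivative at $x$ takes values in $U(x)$. Consequently

$$\sum_Jw_J\,\omega_J(v)=|v|^2\qquad\text{for }v\in N. \tag{3.14}$$

For a single group, (3.9) reads $v+D_x\zeta\,v+(D\lambda_j\,v)\,\partial_\sigma\zeta=0$. Since $\partial_\sigma\zeta\in U$, we get $\omega_J(v)=0$. By (3.14), multiple groups must therefore exist.

Let $J$ be the multiple group with the largest value $\lambda=\lambda_J$, and let $B=(\lambda-A^T)|_N$. Take $j\in J$. The projection of $z_j$ onto $N$ is nonzero. It is orthogonal to the range of $B$ by (3.5), and to the kernel of $B$ by (3.10). So the kernel and the range of $B$ do not span $N$. Their dimensions add up to $\dim N$, so they intersect nontrivially. Choose $v,v'\in N$ with

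$$v=Bv'\ne0,\qquad Bv=0.$$

Apply (3.10) to $v'+tv$. It gives $v\cdot(v'+D_x\zeta\,v')+t\,\omega_J(v)\ge0$ for all real $t$, so $\omega_J(v)=0$.

For any other multiple group $J'$, (3.10) applied to $v$ gives $(\lambda_{J'}-\lambda)\,\omega_{J'}(v)\ge0$. As $\lambda_{J'}<\lambda$, this means $\omega_{J'}(v)\le0$. The left side of (3.14) is thus nonpositive, a contradiction.

**Step 6: affine independence.** We now know that $U=\Pi=\mathbb R^d$ a.e. So all groups are single, the $\lambda_j$ are distinct, and $Dz_j=-\mathrm{Id}$ for all $j$. Moreover $A$ is countably Lipschitz, since it maps the basis $b_0,\dots,b_{d-1}$ to $b_1,\dots,b_d$. Taking the divergence of $\lambda_jz_j=Az_j+b$, we obtain

$$-(d+p-2)\lambda_j=\sum_{i=1}^de_i\cdot(\partial_iA)z_j-\operatorname{tr}A+\operatorname{div}b. \tag{3.15}$$

Let $\mathcal A\subset\mathbb R^{m+1}$ be the space of restrictions of affine functions to $\{z_0,\dots,z_m\}$. Assume $d+p\ne2$. Then $(\lambda_j)_j\in\mathcal A$ by (3.15), and each coordinate of $(\lambda_jz_j)_j$ belongs to $\mathcal A$ by (3.5). So $\mathcal A$ is stable under multiplication by $(\lambda_j)_j$.

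Since $\mathcal A$ contains the constants and the $\lambda_j$ are distinct, $\mathcal A=\mathbb R^{m+1}$. This says that the $z_j$ are affinely independent. They span $\mathbb R^d$ and have barycenter $0$, so $m=d$.

In the remaining case $d=p=1$, equation (3.5) reads $\operatorname{sign}z_j=Az_j+b$. Both signs occur, so $A\ne0$ and there is exactly one point on each side. ∎

## 4. Structure of the minimizer on the irreducible components

We use duality in the following form ([BHP], [Z]). Let $q$ be a continuous cost with $|q(x,y)|\le C(1+|x|^s+|y|^s)$, where $s\ge1$ and the marginals have finite moments of order $s$. Then $\min_{MT(\mu,\nu)}\int q\,d\pi$ is attained and equals the supremum of $\int\beta\,d\nu-\int\alpha\,d\mu$. The supremum is over continuous integrable $\alpha,\beta$ and bounded continuous $\gamma$ such that

$$\beta(y)\le q(x,y)+\alpha(x)+\gamma(x)\cdot(y-x)\qquad\text{for all }x,y.$$

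In this section and the next, $\mu\ll\mathcal L^d$, and $|\cdot|$ also denotes Lebesgue measure.

### 4.1 Contracting along the components

Fix $1\le k<d$. Let $E$ be a compact set with $\mu(E)>0$, on which $\dim I(x)=k$ and $x\mapsto V(x)$ is continuous.

**Lemma 4.1.** *There are finite convex functions $\varphi^n$ and affine functions $\ell^n_x$, continuous in $x\in E$, such that $g^n_x=\varphi^n-\ell_x^n$ satisfies*

$$g_x^n\ge n\operatorname{dist}(\cdot,V(x))\qquad\text{for all }x\in E.$$

*Moreover, for $\mu$-a.e. $x\in E$, we have $g_x^n\to0$ both $\hat\pi_x$-a.e. and everywhere on $I(x)$.*

*Proof.* Consider the marginals of the normalized restriction of $\hat\pi$ to $E\times\mathbb R^d$. Any martingale plan between them, rescaled and added to the rest of $\hat\pi$, belongs to $MT(\mu,\nu)$. By (2.1), it is concentrated on $\{y\in V(x)\}$.

So the minimum for the cost $q=-n\operatorname{dist}(y,V(x))$ is zero. This cost extends continuously to all $x$, with linear growth. Take a dual triple with value at least $-2^{-n}$, and set

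$$\ell_x^n(y)=-\alpha(x)-\gamma(x)\cdot(y-x),\qquad \varphi^n=\sup_{x\in E}\big[\ell_x^n+n\operatorname{dist}(\cdot,V(x))\big]\le-\beta .$$

Then $\int_E\int g_x^n\,d\hat\pi_x\,d\mu\le2^{-n}$, which gives convergence almost everywhere. By (2.1), each point of $I(x)$ is a convex combination of points of convergence. Convexity then gives convergence on $I(x)$. ∎

We replace $E$ by a compact subset of positive measure on which the conclusion holds for every $x$.

Fix a compact set $K$, a ratio $t\in(0,1)$, and a ball $B_R$ centered at $0$ and containing $E$. Choose a finite set $F_n\subset E$ such that the functions $\ell^n_a$, $a\in F_n$, are distinct, and every $\ell^n_x$ with $x\in E$ is within $1/n$ of one of them on $B_R$. Let $a_n(z)$ be the first $a\in F_n$ that maximizes $\ell_a^n(z)$. Let $c_a^n$ minimize $g_a^n$ over $K$, and define

$$T_n(z)=tz+(1-t)\,c^n_{a_n(z)} .$$

**Lemma 4.2.** *The maps $T_n$ are injective off a null set, and $|T_n(Z)|=t^d|Z|$ for every Borel set $Z$. Let $x\in E$, $z\in I(x)\cap B_R$ and $y\in K$, with $g_x^n(y)\to0$. Then:*

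1. *$\operatorname{dist}\big(c^n_{a_n(z)},V(x)\big)\to0$.*
2. *If $tz+(1-t)y=T_n(w_n)$ with $w_n\in B_R$ along a subsequence, then $\operatorname{dist}(w_n,V(x))\to0$ along it.*

*Proof.* Take $z,z'$ off the sets where two of the $\ell_a^n$ agree, with $a=a_n(z)\ne a'=a_n(z')$. Let $\xi=\nabla\ell_a^n-\nabla\ell_{a'}^n$. By the definitions, $\xi\cdot(z-z')>0$ and $\xi\cdot(c_a^n-c_{a'}^n)\ge0$. Hence $T_n(z)\ne T_n(z')$. On each cell $\{a_n=a\}$, the map $T_n$ is a homothety of ratio $t$. The first statement follows.

(1) Let $a=a_n(z)$ and $\ell=\ell_a^n-\ell_x^n$. Then $\ell\le g_x^n\to0$ on $I(x)$, and $\ell(z)\ge-1/n$. Since $z$ is a relative interior point, $\ell\to0$ on $V(x)$.

Thus $g_a^n=g_x^n-\ell$ tends to $0$ on $I(x)$ and at $y$. The first fact shows that $V(a)\to V(x)$, both spaces having dimension $k$. The second gives $n\operatorname{dist}(c_a^n,V(a))\le g_a^n(c_a^n)\le g_a^n(y)\to0$.

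(2) Let $a=a_n(w_n)$, $c=c_a^n$ and $\ell=\ell_a^n-\ell_x^n$. The inequality $g_a^n(c)\le g_a^n(y)$ and the identity $(1-t)(c-y)=t(z-w_n)$ give

$$(1-t)\big(g_x^n(c)-g_x^n(y)\big)\le(1-t)\big(\ell(c)-\ell(y)\big)=t\big(\ell(z)-\ell(w_n)\big)\le t\big(g_x^n(z)+1/n\big).$$

So $g_x^n(c)\to0$, and $\operatorname{dist}(c,V(x))\to0$. As $y,z\in V(x)$, the same holds for $w_n$. ∎

**Lemma 4.3.** *Let $1\le k\le d$, and let $Z$ be a Borel set contained in the union of the $k$-dimensional components. If $\mathcal H^k(Z\cap W)=0$ for each such component $W$, then $\mu(Z)=0$.*

*Proof.* For $k=d$ there are only countably many components. Let $k<d$ and suppose that $\mu(Z)>0$. By Lusin's theorem, choose $E\subset Z$ as above, with $V(x)\cap B(x,r)\subset I(x)$ on $E$ for a fixed $r>0$.

Shrink $E$ to a small neighborhood of a point $x_0$ in the support of $\mu|_E$, and let $V_0=V(x_0)-x_0$. For $s\in V_0$ with $|s|<r/2$, the plane $P_s=x_0+s+V_0^\perp$ then meets each $V(x)$, $x\in E$, in a single point $c_s(x)\in B(x,r)$.

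Apply Lemma 4.2(1) with $t=1/2$, $K=P_s\cap\overline B(x_0,2r)$ and $y=c_s(x)$. It shows that $T_n(x)\to T^s(x):=(x+c_s(x))/2$ on $E$. For every open set $O\supset T^s(E)$, Fatou's lemma gives $|E|\le\liminf|T_n^{-1}(O)|\le2^d|O|$. Hence

$$|T^s(E)|\ge2^{-d}|E|>0\qquad\text{for every such }s.$$

Now fix $z$. If $z=T^s(x)$ with $x\in E$, then $I(x)=I(z)$, and $2z-c_s(x)\in Z\cap I(z)$. Here $c_s(x)$ is the point $P_s\cap V(z)$, which depends on $s$ through an affine bijection $V_0\to V(z)$. So the set of $s$ with $z\in T^s(E)$ is null. This contradicts Fubini's theorem. ∎

### 4.2 Proof of Theorem 2.2

Let $\pi$ be a minimizer, and let $\nu$ be concentrated on the purely unrectifiable set $S$. Take dual triples $(\alpha_n,\gamma_n,\beta_n)$ for $c$ whose values are within $2^{-n}$ of the minimum. Set

$$L_x^n(y)=\alpha_n(x)+\gamma_n(x)\cdot(y-x),\qquad e_n(x,y)=c(x,y)+L_x^n(y)-\beta_n(y)\ge0 .$$

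Then $\int e_n\,d\pi\le2^{-n}$ and $\sup_n\int e_n\,d\hat\pi<\infty$. Let

$$\Gamma_x=\{y\in S\cap\operatorname{supp}\pi_x:\ e_n(x,y)\to0\}.$$

There is a Borel set $X$ with $\mu(X)=1$ such that, for every $x\in X$:

- $x\notin S$, and (2.1) holds;
- $\pi_x$ has barycenter $x$, and $\pi_x(\Gamma_x)=1$;
- $\int|y|^p\,d\hat\pi_x<\infty$, and $\liminf_n\int e_n(x,\cdot)\,d\hat\pi_x<\infty$.

In particular, $x$ lies in the relative interior of $\operatorname{conv}\Gamma_x$, and $\dim I(x)\ge1$.

Fix a component $W$ and a point $x_0\in X\cap W$. Pass to a subsequence along which $\int e_n(x_0,\cdot)\,d\hat\pi_{x_0}$ is bounded. For $x\in X\cap W$, let $\Lambda_n$ be the restriction of $L_x^n-L_{x_0}^n$ to $V(x_0)$. We have

$$-e_n(x_0,y)-c(x,y)\le\Lambda_n(y)\le e_n(x,y)+c(x_0,y).$$

So $\int\Lambda_n^-\,d\hat\pi_{x_0}$ is bounded. Also $\Lambda_n(x)$ is bounded above, because $x\in\operatorname{conv}\Gamma_x$.

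It follows that the sequence $(\Lambda_n)$ is bounded. Otherwise, after normalization, a subsequence would converge to a nonzero affine function that is nonnegative on $\operatorname{supp}\hat\pi_{x_0}$ and nonpositive at $x$. By (2.1) this function would be nonnegative on $W$, which is impossible since $W$ is relatively open and contains $x$.

Let $L_x$ be the limit of $\Lambda_n$ along a free ultrafilter, the same for all $x\in X\cap W$. For $x,x'\in X\cap W$ and $y\in\Gamma_x$,

$$c(x',y)+L_{x'}(y)-c(x,y)-L_x(y)=\lim\big(e_n(x',y)-e_n(x,y)\big)\ge0 .$$

Thus Proposition 3.1 applies in the Euclidean space $V(x_0)$, of dimension $k=\dim W$. For $\mathcal H^k$-a.e. $x\in X\cap W$, the set $\operatorname{supp}\pi_x=\overline{\Gamma_x}$ consists of $k+1$ affinely independent points at distinct distances from $x$. The set of $x$ where this fails is measurable, so it is $\mu$-null by Lemma 4.3.

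If $\pi'$ is another minimizer, so is $(\pi+\pi')/2$. Hence, for $\mu$-a.e. $x$, the measures $\pi_x$ and $\pi'_x$ are carried by one affinely independent set. They have the same barycenter, so they coincide. ∎

## 5. When the target has zero length

*Proof of Theorem 2.3.* Let $\pi$ be the minimizer of (1.1). Replacing $\hat\pi$ by $(\pi+\hat\pi)/2$ preserves (2.1). Suppose that $\dim I(x)=k$ on a set of positive $\mu$-measure, for some $1\le k<d$.

By Theorem 2.2, $\pi_x$ has $k+1$ atoms $y_0(x),\dots,y_k(x)\in S$ there. They span an open simplex $\Delta(x)$ with $x\in\Delta(x)\subset I(x)$. Choose $E$ as in Section 4.1, with the $y_j$ continuous on $E$. Since they are atoms of $\hat\pi_x$, we have $g_x^n(y_j(x))\to0$.

After shrinking $E$, we have $x'\in\Delta(x)$ whenever $x,x'\in E$ and $V(x)=V(x')$. Let $E_0$ be the Borel set of lexicographic minima of the compact sets $\{x'\in E:V(x')=V(x)\}$. The simplices $\Delta(x)$, $x\in E_0$, are pairwise disjoint and cover $E$.

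Let $\Sigma$ be the standard open $k$-simplex, with vertices $e_0,\dots,e_k$. For Borel sets $G\subset E_0$ and $C\subset\Sigma$, set

$$D(G,C)=\Big\{\sum_js_jy_j(x):\ x\in G,\ s\in C\Big\},\qquad \mathfrak m(C)=|D(E_0,C)| .$$

Then $\mathfrak m$ is a finite measure on $\Sigma$, and $\mathfrak m(\Sigma)\ge|E|>0$.

**Claim.** *For $0<t<1$, $0\le j\le k$ and Borel $C\subset\Sigma$,*

$$\mathfrak m\big(tC+(1-t)e_j\big)\le t^d\,\mathfrak m(C). \tag{5.1}$$

We may assume that $C$ is compact. Cover the compact set $y_j(E)\subset S$ by finitely many closed balls $K_i=\overline B(o_i,\delta_i)$ with $\sum\delta_i\le\varepsilon$. Let $G_i$ be the set of $x\in E_0$ for which $K_i$ is the first ball containing $y_j(x)$.

For small $\varepsilon$, there are compact neighborhoods $C^\varepsilon\subset\Sigma$ of $C$, decreasing to $C$ as $\varepsilon\downarrow0$, such that

$$V(x)\cap\overline B(z,2\varepsilon/t)\subset D(\{x\},C^\varepsilon)\qquad\text{whenever }x\in E_0,\ z\in D(\{x\},C).$$

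Let $B_R$ contain all the simplices, and define $T_n$ with $K=K_i$. Put $D_i'=D(G_i,tC+(1-t)e_j)$.

Both $D_i'$ and $T_n(B_R)$ lie in the closed ball of center $(1-t)o_i$ and radius $tR+\delta_i$. Also $|T_n(B_R)|=t^d|B_R|$. Hence

$$|D_i'\setminus T_n(B_R)|\le C_0\,\delta_i,$$

where $C_0$ depends only on $d$ and $R$.

Let $O$ be an open set containing $D(G_i,C^\varepsilon)$. Take a point $z'=tz+(1-t)y_j(x)$ of $D_i'$, with $x\in G_i$ and $z\in D(\{x\},C)$. If $z'=T_n(w_n)$ with $w_n\in B_R$, then $|w_n-z|\le2\varepsilon/t$. By Lemma 4.2(2), all limit points of such $w_n$ lie in $V(x)$, and therefore in $O$.

So for all large $n$, the point $z'$ belongs either to $T_n(O)$ or to $D_i'\setminus T_n(B_R)$. By Fatou's lemma, $|D_i'|\le t^d|O|+C_0\delta_i$. Taking the infimum over $O$ and summing over $i$, we get

$$\mathfrak m\big(tC+(1-t)e_j\big)\le t^d\,\mathfrak m(C^\varepsilon)+C_0\,\varepsilon .$$

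Letting $\varepsilon\to0$ proves the claim.

Now let $a\in\mathbb R_{\ge0}^{k+1}$ have $\sum a_j=1-t$. The map $s\mapsto ts+a$ is a composition of homotheties centered at the vertices, whose ratios have product $t$. So (5.1) gives $\mathfrak m(t\Sigma+a)\le t^d\mathfrak m(\Sigma)$.

Take $t=(k+1)/l$ with $l$ a large integer. The sets $t\Sigma+a$ with $a\in l^{-1}\mathbb Z^{k+1}$ cover $\Sigma$: given $s$, round each coordinate strictly down to the grid, then lower coordinates until their sum is $1-t$. There are at most $(l+1)^k$ such sets. Therefore

$$\mathfrak m(\Sigma)\le(l+1)^k\Big(\frac{k+1}l\Big)^d\,\mathfrak m(\Sigma).$$

Since $k<d$, letting $l\to\infty$ gives $\mathfrak m(\Sigma)=0$, a contradiction. ∎

## Appendix A. Countably Lipschitz maps

**Lemma A.1.** *Let $X\subset\mathbb R^d$ be any set.*

1. *For a.e. $x\in X$, we have $\operatorname{dist}(x+h,X)=o(|h|)$ as $h\to0$. A countably Lipschitz map $f$ on $X$ has a derivative $Df$ a.e., obtained from Lipschitz extensions of its restrictions to the pieces. Up to null sets, $Df$ does not depend on these choices, and it obeys the chain rule for compositions with smooth functions.*
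2. *If $f:X\to\mathbb R^d$ satisfies $(f(x')-f(x))\cdot(x'-x)\ge-C|x'-x|^2$ on $X$, then $f$ is countably Lipschitz.*
3. *If $f$ is countably Lipschitz with values in a purely unrectifiable set $S$, then $Df=0$ a.e.*

*Proof.* (1) The first statement holds at every density point of $\overline X$. Lipschitz extensions are differentiable a.e. by Rademacher's theorem. By the first statement, two extensions that agree on a set have the same derivative a.e. on that set.

(2) The map $f+C\,\mathrm{Id}$ extends to a maximal monotone operator. Such an operator is single-valued and differentiable at a.e. point of the interior of the convex hull of its domain, by Mignot's theorem ([M]; see also [AA]). The boundary of a convex set is null. So, up to a null set, $X$ is the union of the sets

$$\{x\in X:\ |f(x')-f(x)|\le l|x'-x|\ \text{ for all }x'\in X\cap B(x,1/l)\},\qquad l\in\mathbb N.$$

Cut each of them into parts of diameter less than $1/l$.

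(3) Let $F$ be a Lipschitz extension of $f$ from a piece. For every line $\ell$ we have $\mathcal H^1(S\cap F(\ell))=0$. By the area formula, the derivative of $F$ along $\ell$ vanishes a.e. on $\ell\cap F^{-1}(S)$. Fubini's theorem gives $DF=0$ a.e. on the Borel set $F^{-1}(S)$, which contains the piece. ∎
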